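# THE CONTINUOUS NEWTON'S METHOD, DERIVATIVE LOSS AND NASH-MOSER WITHOUT SMOOTHING

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION.

Newton's method replaces the equation $F(u)=0$ by a succession of linear equations. In its continuous form, started at $0$ and with time rescaled to $[0,1]$, it asks for a curve $w$ such that

$$w(0)=0,\qquad F'(w(t))w'(t)=-F(0). \tag{1}$$

Along such a curve $F(w(t))=(1-t)F(0)$, so $w(1)$ is a zero of $F$.

Neuberger turned this observation into an existence theorem ([9, Theorem 3]; see also [8]). Let $H,J,K$ be Banach spaces such that the closed balls of $H$ are compact subsets of $J$, and let $F:H\to K$ be continuous for the topology of $J$. Write

$$F'(y;h)=\lim_{t\to0^+}\frac1t\bigl(F(y+th)-F(y)\bigr).$$

If for each $y$ with $\|y\|_H<r$ the equation $F'(y;h)=-F(0)$ has a solution with $\|h\|_H\le r$, then $F$ has a zero $u$ with $\|u\|_H\le r$.

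This theorem involves one right-hand side, no smoothing operators and no estimate on $F$. Its restriction is that $h$ must be as regular as the point $y$ at which one linearizes. We replace $H$ by a decreasing family of spaces $H_s$ and ask only that, for $y$ in a ball of $H_s$,

$$\|h\|_\sigma\le\Lambda(s-\sigma)\qquad(\sigma<s),$$

where $\Lambda(\delta)$ may blow up as $\delta\to0$. In spaces of analytic functions, $\Lambda(\delta)=\delta^{-\tau}$ corresponds to a loss of $\tau$ derivatives. Which losses can be overcome?

Ekeland [2] and Ivanov and Zlateva [7] obtain first-order surjection theorems in Fréchet spaces, with estimates for the inverse that do not depend on the point of linearization. Ekeland and Séré [3] allow such dependence for Gâteaux differentiable maps, and Baldi and Haus [1] obtain sharp regularity for $C^2$ maps. Both [1] and [3] use smoothing operators, tame estimates on derivatives of $F$, and solvability of the linearized equation for all right-hand sides. Without smoothing operators, the basic result is Zehnder's analytic theorem [11], which assumes power losses and a quadratic remainder. (It also allows parameters and approximate inverses, which are not considered here.) Garay and van Straten [5], [6] develop the analytic theory further, using quadratic iterations and conditions of Bruno type.

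Our starting point is the following. Suppose that the solution of (1) is allowed to become rougher as it moves, so that at time $t$ it lies in a ball of $H_{s(t)}$, with $s$ decreasing. Formally,

$$\|w(t)\|_{s(t)}\le\int_0^t\Lambda\bigl(s(\theta)-s(t)\bigr)\,d\theta ,$$

and the right side can stay small even if $\Lambda$ is unbounded. Letting the index decrease with time is a classical device from the abstract Cauchy-Kovalevskaya theorem; see Nishida [10] and, for a version based on compactness, Zubelevich [12].

Theorem 1 keeps Neuberger's assumptions of compactness, continuity and a single right-hand side. It gives a zero whenever $r\,c(\Lambda)\ge1$, where $c(\Lambda)$ is a constant that is positive exactly when $\Lambda$ is integrable. Neuberger's theorem is the case $\Lambda\equiv r$. Theorem 2 shows that the constant is best possible for every continuous nonincreasing $\Lambda$.

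Larger losses require some smoothness. Theorem 3 drops compactness, and assumes instead that the linearized equation is solvable for all right-hand sides and that the remainder is controlled by a modulus of continuity $\omega$. It gives local surjectivity under a single numerical condition. Theorem 4 shows that this condition is necessary, up to a factor $4$ in $\omega$. For example, if $\Lambda(\delta)=\delta^{-\tau}$ and the remainder involves no further loss, the condition is empty for $\tau<1$ and otherwise reads

$$\int_0^{1/2}\frac{\omega(t)}{t\log(1/t)}\,dt<\infty\quad(\tau=1),\qquad \int_0^1\frac{\omega(t)^{1/\tau}}{t}\,dt<\infty\quad(\tau>1).$$

The necessity statements refer to the class of all scales of Banach spaces. More can be true in a scale with additional structure, and our results do not contain those of [1] or [3].

## 2. ZERO FINDING WITH LOSS.

A *scale* is a family $(H_s)_{0\le s\le1}$ of real Banach spaces with $H_s\subset H_\sigma$ and $\|\cdot\|_\sigma\le\|\cdot\|_s$ for $\sigma\le s$. The open and closed balls of $H_s$ with center $0$ and radius $r$ are written $b_r^s$ and $B_r^s$. An estimate for $\|h\|_\sigma$ always includes the assertion that $h\in H_\sigma$. The scale is *compact in $J$* if $H_0$ is a linear subspace of the Banach space $J$ and every $B_r^s$ is compact in $J$.

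A *loss* is a continuous nonincreasing function $\Lambda:(0,1]\to(0,\infty)$. A *schedule* of length $T>0$ is a strictly increasing function $p:[0,T]\to[0,1)$ such that

$$\int_0^t\Lambda\bigl(p(t)-p(\theta)\bigr)\,d\theta\le1\qquad(0\le t\le T).$$

Let $c(\Lambda)$ be the supremum of the lengths of schedules, or $0$ if there are none. If $\Lambda$ is a constant $a$, then $c(\Lambda)=1/a$. Throughout, $I=\int_0^1\Lambda\in(0,\infty]$.

**Theorem 1.** *Suppose that $(H_s)$ is compact in $J$, that $K$ is a Banach space, and that $F:B_r^0\to K$ is continuous for the topology of $J$. Suppose that $\Lambda$ is a loss and that for each $s$ in $(0,1]$ and each $y$ in $b_r^s$ there is an $h$ with*

$$F'(y;h)=-F(0),\qquad \|h\|_\sigma\le\Lambda(s-\sigma)\quad(0\le\sigma<s). \tag{2}$$

*If $r\,c(\Lambda)\ge1$, then $F$ has a zero in $B_r^0$.*

*Proof.* We run the supremum argument of [9] on sets whose regularity decreases with time. Fix $T\in(0,1)$ and $\epsilon>0$. Choose $\rho\in(0,r)$ with $T/\rho<c(\Lambda)$, and a schedule $p$ of length $T/\rho$. For $0\le t\le T$ put $s(t)=1-p(t/\rho)$ and

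$$\phi(t,\sigma)=\int_0^t\Lambda(s(\theta)-\sigma)\,d\theta\qquad(0\le\sigma\le s(t)).$$

Then $\phi(t,\sigma)\le\phi(t,s(t))\le\rho$. Define

$$C_t=\{y:\ \|y\|_\sigma\le\phi(t,\sigma)\text{ for }0\le\sigma\le s(t)\}.$$

These sets increase with $t$, they are compact in $J$, and $C_t\subset b_r^{s(t)}$. Let $S$ be the set of $t\in[0,T]$ for which some $y\in C_t$ satisfies

$$\|F(y)-(1-t)F(0)\|\le\epsilon t. \tag{3}$$

Clearly $0\in S$. Let $\lambda=\sup S$. Since $C_t\subset C_\lambda$ for $t\in S$, compactness and continuity give a point $y\in C_\lambda$ that satisfies (3) with $t=\lambda$.

Assume that $\lambda<T$. Take $h$ as in (2) with $s=s(\lambda)$, and then $\eta\in(0,T-\lambda]$ so small that

$$\|F(y+\eta h)-F(y)+\eta F(0)\|\le\epsilon\eta.$$

For $\sigma\le s(\lambda+\eta)$, the monotonicity of $s$ and $\Lambda$ gives

$$\|y+\eta h\|_\sigma\le\phi(\lambda,\sigma)+\eta\Lambda(s(\lambda)-\sigma)\le\phi(\lambda+\eta,\sigma).$$

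Thus $y+\eta h$ lies in $C_{\lambda+\eta}$ and satisfies (3) with $t=\lambda+\eta$, contrary to the definition of $\lambda$.

So $\lambda=T$, and $\|F(y)\|\le(1-T)\|F(0)\|+\epsilon$. As $T$ and $\epsilon$ were arbitrary, the minimum of $\|F\|$ on the compact set $B_r^0$ is zero. $\square$

Taking $H_s=H$ and $\Lambda\equiv r$, and translating the center of the ball, we recover [9, Theorem 3]. Taking also $F=G-g$ with $G(0)=0$ gives the inverse function form [9, Theorem 5]. The next lemma estimates the constant in general and evaluates it for powers.

**Lemma 1.** *Every loss satisfies $1/I\le c(\Lambda)\le2/I$. If $\Lambda(\delta)=\delta^{-\tau}$ with $0<\tau<1$, then*

$$c(\Lambda)=\frac{\sin\pi\tau}{\pi\tau}.$$

*Proof.* If $T<1/I$, then $p(t)=It$ is a schedule of length $T$. Next extend $\Lambda$ by zero outside $(0,1]$. Every schedule satisfies

$$\int_0^T\Lambda(x-p(\theta))\,d\theta\le1\qquad(x\in\mathbb R). \tag{4}$$

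Indeed, only the initial interval on which $p<x$ contributes. For $t$ in that interval and $\theta<t$ we have $\Lambda(x-p(\theta))\le\Lambda(p(t)-p(\theta))$, so the integral up to $t$ is at most $1$. Integrating (4) over $0\le x\le2$ gives $TI\le2$.

Now let $\Lambda(\delta)=\delta^{-\tau}$ and $c=\sin(\pi\tau)/(\pi\tau)$. Euler's beta integral gives

$$c\tau\int_0^b(b-x)^{-\tau}x^{\tau-1}\,dx=1\qquad(b>0).$$

Hence $p(t)=(t/c)^{1/\tau}$ is a schedule on $[0,T]$ for every $T<c$. Conversely, multiplying (4) by $c\tau(1-x)^{\tau-1}$ and integrating over $(0,1)$ gives $T\le c$. $\square$

**Example 1.** Let $W_s$ be the space of real sequences with

$$\|y\|_s=\sum_{n\ge0}|y_n|e^{ns}<\infty,$$

that is, of power series that converge absolutely on the closed disc of radius $e^s$. The scale $(W_s)_{0\le s\le1}$ is compact in $W_{-1}$. Give $H_s=\mathbb R\times W_s$ the maximum norm, and take $J=K=\mathbb R\times W_{-1}$ and $r=1$. For $0<\tau<1$, $T>0$ and $\|a\|_1\le1$, put

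$$F(t,y)=\Bigl(t-T,\ \bigl(e^{-tn^\tau}(y_n+a_n)-a_n\bigr)_n\Bigr).$$

The only solution of the linearized equation is $h=T\bigl(1,(n^\tau(y_n+a_n))_n\bigr)$. It is not bounded in $H_s$ on any ball of $H_s$, so the hypothesis of [9, Theorem 3] fails in every space of the scale. But (2) holds with $\Lambda(\delta)=2T\delta^{-\tau}$, and Theorem 1 applies for small $T$.

## 3. THE BEST CONSTANT.

The converse of Theorem 1 rests on a discrete renewal equation. Bounds like those in Lemma 1 are familiar in renewal theory; see [4].

**Lemma 2.** *For $N\ge2$ put $a_j=\Lambda((j+1)/N)$, and define $u_0,\dots,u_{N-1}$ by*

$$\sum_{i=0}^ja_{j-i}u_i=1\qquad(0\le j<N). \tag{5}$$

*Then $u_i\ge0$, and the sums $U_N=\sum_iu_i$ satisfy $\limsup_N U_N\le c(\Lambda)$.*

*Proof.* We have $u_0>0$, and subtracting consecutive equations gives

$$a_0u_j=\sum_{i<j}(a_{j-1-i}-a_{j-i})u_i\qquad(j\ge1).$$

So $u_j\ge0$ by induction. Let $\mu$ be the measure with mass $u_i$ at $i/N$. Extend $\Lambda$ by zero, and put $\Lambda_N(x)=\Lambda(x+1/N)$ for $x>0$ and $\Lambda_N(x)=0$ for $x\le0$. Using (5) with the largest $j<N$ such that $j/N<x$, we obtain $(\Lambda_N*\mu)(x)\le1$. Integration over $[0,2]$ yields

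$$U_N\int_{1/N}^1\Lambda\le2.$$

This proves the lemma if $I=\infty$. Assume that $I<\infty$. The $U_N$ are bounded by some $A$, and

$$e_N:=\|\Lambda-\Lambda_N\|_{L^1}=\int_0^{1/N}\Lambda\longrightarrow0.$$

Let $0<\eta<1$. We claim that $\mu((1-\eta,1])\le\beta(\eta)$, where $\beta(\eta)$ is independent of $N$ and tends to $0$ with $\eta$. If $\Lambda$ is unbounded, the last equation in (5) allows $\beta(\eta)=1/\Lambda(\eta)$. If $\Lambda$ is bounded, it is uniformly continuous on $(0,1]$. Let $j$ be the largest index with $j/N\le1-\eta$. Subtracting equation $j$ from the last equation gives

$$\Lambda(1)\sum_{i>j}u_i\le\sum_{i\le j}(a_{j-i}-a_{N-1-i})u_i\le A\sup_{\substack{x,x'\in(0,1]\\|x-x'|\le\eta}}|\Lambda(x)-\Lambda(x')|,$$

and the claim follows.

Let $\mu'$ be the restriction of $\mu$ to $[0,1-\eta]$, and put

$$f=\eta\mathbf 1_{[0,1]}+\mu'*\bigl(\eta^{-1}\mathbf 1_{[0,\eta]}\bigr).$$

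This function is supported in $[0,1]$ and is at least $\eta$ there. Its second term is at most $A/\eta$. Therefore

$$\int_0^1f\ge U_N-\beta(\eta),\qquad \Lambda*f\le Q:=\eta I+1+Ae_N/\eta.$$

By a change of variable, the inverse of $x\mapsto Q^{-1}\int_0^xf$ is a schedule on $[0,T]$ for each $T<Q^{-1}\int_0^1f$. Hence $U_N\le\beta(\eta)+Q\,c(\Lambda)$. Let $N\to\infty$ and then $\eta\to0$. $\square$

**Theorem 2.** *Suppose that $\Lambda$ is a loss, that $r>0$, and that $r\,c(\Lambda)<1$. Then there are a scale of norms on some $\mathbb R^N$ and a $C^\infty$ function $F:\mathbb R^N\to\mathbb R$ that satisfies all the other hypotheses of Theorem 1 and has no zero.*

*Proof.* By Lemma 2, choose $N$ and $\kappa>1$ with $\kappa rU_N<1$. Take a $C^\infty$ function $\psi$ with $|\psi|\le\kappa$ and $\psi(x)=x$ for $|x|\le1$. Put $s_i=1-i/N$ and

$$\|y\|_\sigma=\sum_{i=0}^{N-1}\Lambda\bigl(\max\{s_i-\sigma,1/N\}\bigr)|y_i|,\qquad F(y)=-1+\sum_{u_i>0}ru_i\,\psi\Bigl(\frac{y_i}{ru_i}\Bigr).$$

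The norms are nondecreasing in $\sigma$, and $F<0$ everywhere. Suppose that $s_{j+1}<s\le s_j$ and $\|y\|_s<r$. Then

$$\sum_{i\le j}a_{j-i}|y_i|\le\|y\|_{s_{j+1}}<r=\sum_{i\le j}a_{j-i}\,ru_i,$$

so $|y_i|<ru_i$ for some $i\le j$. Let $h$ be the $i$th coordinate vector. Then $F'(y;h)=1=-F(0)$. Since $s_i\ge s$, we also have $\|h\|_\sigma\le\Lambda(s-\sigma)$ for $\sigma<s$. $\square$

The failure at the loss $1/\delta$ already occurs for analytic functions.

**Example 2.** Take the scale $(W_s)$, any $r>0$, and $\Lambda(\delta)=1/\delta$. Let $M$ run through $2,4,\dots,2^m$, and put

$$\eta_M=\frac{re^{-M}}m,\qquad F(y)=-1+\frac{4r}{m^2}\sum_M\frac1M\operatorname{arcsinh}\frac{y_M}{\eta_M}.$$

On $B_r^0$ the sum is at most $m+\log3m$, so $F<0$ there if $m$ is large.

If $y\in b_r^s$, the numbers $\alpha_M=e^{Ms}(y_M^2+\eta_M^2)^{1/2}$ have sum less than $2r$. Let $v$ have coordinates $v_M=Me^{-Ms}$, the others being zero. Then $\|v\|_\sigma=\sum_M Me^{-M(s-\sigma)}\le2/(s-\sigma)$, and the Cauchy-Schwarz inequality gives

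$$F'(y;v)=\frac{4r}{m^2}\sum_M\frac1{\alpha_M}\ge2.$$

So $h=v/F'(y;v)$ satisfies (2), although $F$ has no zero in $B_r^0$.

## 4. THE DAMPED NEWTON'S METHOD.

When $\Lambda$ is not integrable there is no schedule for (1). One can still take finitely many Euler steps, at the price of an error that must be corrected later.

From now on $\Lambda$ and $\Gamma$ are losses with values in $[1,\infty)$, and $P=\Lambda\Gamma$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)\ge1$. In particular $\omega(t)\ge t$ on $[0,1]$. The lower bounds on $\Lambda$, $\Gamma$ and $\omega(1)$ can be arranged by multiplying by constants.

Let $(H_s)$ and $(K_s)$ be scales, not necessarily compact. Let $G:b_r^0\to K_0$ be continuous for the norm of $H_0$, with $G(0)=0$. Directional derivatives are taken in $K_0$. We say that $G$ is of *type* $(\Lambda,\Gamma,\omega)$ if the following hold for all $s\in(0,1]$ and $y\in b_r^s$.

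**(A)** For each $g\in K_s$ there is an $h$ with $G'(y;h)=g$ and
$$\|h\|_\sigma\le\Lambda(s-\sigma)\|g\|_s\qquad(0\le\sigma<s).$$

**(B)** If $y+h\in b_r^s$ and $G'(y;h)$ exists, then
$$\|G(y+h)-G(y)-G'(y;h)\|_\sigma\le\Gamma(s-\sigma)\,\omega(\|h\|_s)\,\|h\|_s\qquad(0\le\sigma<s).$$

The role of $I$ is now played by the truncated integral

$$L(t)=\int_0^1\min\{\Lambda(\delta),1/t\}\,d\delta\qquad(0<t\le1).$$

This function is continuous and nonincreasing, with $1\le L(t)\le1/t$ and $L(0^+)=I$. Moreover $tL(t)$ is nondecreasing, and

$$\delta\min\{\Lambda(\delta),1/t\}\le L(t)\qquad(0<\delta\le1). \tag{6}$$

**Lemma 3.** *Suppose that $G$ is of type $(\Lambda,\Gamma,\omega)$ and that*

$$0<t\le1,\qquad0<3\delta<s\le1,\qquad\Lambda(\delta)\le\frac1t,\qquad0<\epsilon\le\frac{\delta^2}{2L(t)^2}.$$

*If $\|y\|_s+\epsilon L(t)/\delta<r$ and $\|g\|_s\le\epsilon$, then there is a $z$ with*

$$\|z-y\|_{s-\delta}\le\epsilon L(t)/\delta,\qquad\|G(z)-G(y)-g\|_{s-3\delta}\le\epsilon P(\delta)\omega(t).$$

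*Proof.* Write $L=L(t)$ and $N=\lceil\epsilon\Lambda(\delta)/t\rceil$. We first check that $\Lambda(\delta/N)\le1/t$. For $N=1$ this is assumed. If $N\ge2$, then by (6)

$$N<\frac{2\epsilon\Lambda(\delta)}t\le\frac{2\epsilon L}{\delta t}\le\frac\delta{tL}.$$

Applying (6) at $\delta/N$ gives $\min\{\Lambda(\delta/N),1/t\}\le NL/\delta<1/t$, as required. It follows that

$$\frac1N\sum_{i=1}^N\Lambda(i\delta/N)\le\frac1\delta\int_0^\delta\min\{\Lambda,1/t\}\le\frac L\delta. \tag{7}$$

Put $s_j=s-j\delta/N$ and $y_0=y$. Given $y_j\in b_r^{s_j}$ with $j<N$, use (A) at the index $s_j$ to solve $G'(y_j;h_j)=g/N$, and set $y_{j+1}=y_j+h_j$. By (7),

$$\|y_{j+1}-y\|_{s_{j+1}}\le\frac\epsilon N\sum_{i=0}^j\Lambda(s_i-s_{j+1})\le\frac{\epsilon L}\delta.$$

So $y_{j+1}\in b_r^{s_{j+1}}$, and the construction continues up to $z=y_N$.

All the $y_j$ lie in $b_r^{s-2\delta}$, and $\|h_j\|_{s-2\delta}\le\epsilon\Lambda(\delta)/N\le t$. Hence (B) gives

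$$\|G(y_{j+1})-G(y_j)-g/N\|_{s-3\delta}\le\Gamma(\delta)\,\omega(t)\,\epsilon\Lambda(\delta)/N.$$

Summing over $j$ completes the proof. $\square$

## 5. AN INVERSE FUNCTION RESULT AND ITS CONVERSE.

The balance between loss and smoothness is expressed by the following condition on $(\Lambda,\Gamma,\omega)$. It is put in integral form for several families in Section 6.

**(C)** There are sequences $(\delta_k)_{k\ge0}$ and $(t_k)_{k\ge0}$ in $(0,1]$, with $\sum\delta_k<\infty$ and $t_k\downarrow0$, such that

$$P(\delta_k)\,\omega(t_k)\le\frac{L(t_k)}{2L(t_{k+1})}\qquad(k\ge0). \tag{8}$$

It is enough to have (8) for large $k$. If $I<\infty$, then (C) always holds: take $\delta_k=2^{-k}$ and let $t_k$ decrease so fast that $P(\delta_k)\omega(t_k)\le1/(2I)$. We write $L_k=L(t_k)$.

**Theorem 3.** *Suppose that (C) holds, that $r>0$, and that $0\le\sigma<1$. There are positive numbers $\epsilon_*$ and $C$, depending only on $\Lambda,\Gamma,\omega,r,\sigma$, with the following property. If $G:b_r^0\to K_0$ is of type $(\Lambda,\Gamma,\omega)$ and $\|g\|_1\le\epsilon_*$, then some $u$ in $b_r^\sigma$ satisfies*

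$$G(u)=g,\qquad\|u\|_\sigma\le C\|g\|_1.$$

*Proof.* Increasing $\delta_k$ preserves (8), so we may assume that $\delta_k\ge2^{-k}$. Put $q_k=P(\delta_k)\omega(t_k)$. Since $q_k\le1/2$ and $\omega(t_k)\ge t_k$, we have $\Lambda(\delta_k)\le1/t_k$. Choose $m$ with

$$6\sum_{k\ge m}\delta_k<1-\sigma,\qquad2^{1-m}<r,$$

and let $\epsilon_*=\frac12(2^mL_m)^{-2}$. Given $g\ne0$ with $\|g\|_1\le\epsilon_*$, put

$$\kappa=(2^mL_m)^2\|g\|_1\le\tfrac12,\qquad\epsilon_k=\kappa\,(2^kL_k)^{-2}.$$

Then $\epsilon_m=\|g\|_1$ and

$$\epsilon_k\le\frac{\delta_k^2}{2L_k^2},\qquad\frac{\epsilon_kL_k}{\delta_k}\le\kappa2^{-k},\qquad q_k^2\epsilon_k\le\epsilon_{k+1}.$$

Start from $y=0$ at the index $s=1$. For $k=m,m+1,\dots$ apply Lemma 3 twice with $\delta=\delta_k$ and $t=t_k$, first with $\epsilon=\epsilon_k$ and then with $\epsilon=q_k\epsilon_k$. Each time, use the current residual $g-G(y)$ as right-hand side, and afterwards replace $y$ by $z$ and $s$ by $s-3\delta_k$.

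Each application multiplies the bound on the residual by $q_k$ and moves $y$ by at most $\kappa2^{-k}$, both measured at the new index. The indices stay above $\sigma$, and the moves add up to at most $4\kappa2^{-m}<r$. So the hypotheses of the lemma hold at every stage.

The points $y$ converge in $H_\sigma$ to some $u$ with $\|u\|_\sigma\le4\kappa2^{-m}=2^{m+2}L_m^2\|g\|_1$. The residuals tend to $0$ in $K_0$, so $G(u)=g$. $\square$

**Theorem 4.** *Suppose that (C) fails. Then there are scales $(H_s)$ and $(K_s)$ of weighted $\ell^1$ spaces, a map $G:H_0\to K_0$ of type $(\Lambda,\Gamma,4\omega)$ on $b_1^0$, and a point $g$ of $K_1$ such that $G(u)=\epsilon g$ has no solution in $H_0$ for any $\epsilon\ne0$.*

*In addition, $(H_s)$ is compact in a space $J$ for whose topology $G$ is continuous, and $G:H_s\to K_s$ is $1$-Lipschitz for each $s$. For $\sigma<s$ the map $G:H_s\to K_\sigma$ is Fréchet differentiable, with*

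$$\|G'(y)-G'(z)\|_{H_s\to K_\sigma}\le4\Gamma(s-\sigma)\,\omega(\|y-z\|_s). \tag{9}$$

*Proof.* Since (C) fails, $I=\infty$. Choose $\theta_n$ with $L(\theta_n)=4^n$ for $n\ge1$. These numbers decrease, and $\theta_n\le4^{-n}$. For each integer $i\ge1$ we construct a real function $G_i$ of finitely many variables that satisfies the required estimates and has a small range. We then take the direct sum.

*Step 1: the norms on the range.* For $n<m$ let $d(n,m)$ be the least $\delta\in(0,1]$ such that

$$P(\delta)\,\omega(\theta_n)\le2^{n-m-1},$$

or $\infty$ if there is no such $\delta$. A least one exists otherwise, because $P$ is continuous and $P(0^+)=\infty$. For fixed $n$, only finitely many $d(n,m)$ are finite, since $P\ge1$. Call a strictly increasing sequence of positive integers a *chain*. Its *cost* is the sum of $d(n,m)$ over its consecutive terms $n,m$.

No infinite chain has finite cost. Indeed, for consecutive terms $n,m$ of such a chain, choose $t$ between $\theta_m$ and $\theta_n$ with $L(t)=2^{n+m}$. Both steps $\theta_n\to t$ and $t\to\theta_m$ satisfy (8) with $\delta=d(n,m)$, so (C) would hold.

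Fix $i$. By König's lemma, only finitely many chains start at $i$ and have cost at most $1$. (The one-term chain is included.) Let $E$ be the set of their last terms. For $n\in E$, let $1-\beta_n$ be the least cost of a chain from $i$ to $n$. Then $\beta_i=1$, and $0\le\beta_n<1$ for $n\ne i$. Define

$$\nu(s)=\min\{2^{-n}:n\in E,\ \beta_n\ge s\}\qquad(0\le s\le1).$$

This function is positive and nondecreasing, and $\nu(1)=2^{-i}$. We claim that

$$\nu(\sigma)\le4P(\beta_n-\sigma)\,\omega(\theta_n)\,2^{-n}\qquad(n\in E,\ 0\le\sigma<\beta_n). \tag{10}$$

Put $q=P(\beta_n-\sigma)\omega(\theta_n)$. If $q>1/4$, use $\nu(\sigma)\le2^{-n}$. Otherwise choose $m>n$ with $2^{n-m-2}<q\le2^{n-m-1}$. Then $d(n,m)\le\beta_n-\sigma$, so $m\in E$ and $\beta_m\ge\sigma$. Hence $\nu(\sigma)\le2^{-m}<4q2^{-n}$, which proves (10).

*Step 2: the function $G_i$.* For $n\in E$ put

$$\rho_n=2^n\theta_n\le1,\qquad N_n=\Bigl\lceil\frac2{4^n\theta_n}\Bigr\rceil\le\frac3{4^n\theta_n}.$$

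The variables are $y_{nj}$, with $n\in E$ and $1\le j\le2N_n$. Let $s_{nj}=\min\{\beta_n,j/N_n\}$ and

$$w_{nj}(s)=\begin{cases}2^{-n}\min\{\Lambda(s_{nj}-s),1/\theta_n\},&s<s_{nj},\\ 1/\rho_n,&s\ge s_{nj}.\end{cases}$$

These weights are nondecreasing in $s$ and lie between $2^{-n}$ and $1/\rho_n$. Set $\|y\|_s=\sum w_{nj}(s)|y_{nj}|$.

Let $\psi$ be the odd $C^1$ function whose derivative is $1$ for $|x|\le1$, is $2-|x|$ for $1\le|x|\le2$, and is $0$ for $|x|\ge2$. Define

$$G_i(y)=\sum_{n,j}\rho_n\,\psi(y_{nj}/\rho_n).$$

Since $|\psi|\le2$ and $N_n\rho_n\le3\cdot2^{-n}$,

$$|G_i|\le\sum_{n\ge i}12\cdot2^{-n}=24\cdot2^{-i}. \tag{11}$$

*Step 3: the linearized equation.* Let $0<s\le1$ and $\|y\|_s<1$. Choose $n\in E$ with $\beta_n\ge s$ and $\nu(s)=2^{-n}$, and write $N=N_n$. For $l=1,\dots,N$, the index $j=\lceil sN\rceil+l-1$ satisfies $s\le s_{nj}<s+l/N$. Summing over these indices,

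$$\sum_j\rho_nw_{nj}(s)\ge\theta_n\sum_{l=1}^N\min\{\Lambda(l/N),1/\theta_n\}\ge\theta_nN\int_{1/N}^1\min\{\Lambda,1/\theta_n\}\ge\theta_nN4^n-1\ge1.$$

Hence $|y_{nj}|<\rho_n$ for one of them. The corresponding coordinate vector $e$ satisfies

$$G_i'(y)e=1,\qquad\|e\|_\sigma\le\Lambda(s-\sigma)\,\nu(s)\quad(\sigma<s). \tag{12}$$

*Step 4: bounds on the derivative.* If $s\le\beta_n$, then $\nu(s)\le2^{-n}\le w_{nj}(s)$. If $s>\beta_n$, then $\nu(s)\le1\le w_{nj}(s)$. Since $|\psi'|\le1$, the partial derivatives satisfy

$$\nu(s)\,|\partial_{nj}G_i|\le w_{nj}(s). \tag{13}$$

Next let $\sigma<s$ and $w=w_{nj}(s)$. We claim that

$$\nu(\sigma)\le4\Gamma(s-\sigma)\,w\,\omega(w\rho_n). \tag{14}$$

If $w=1/\rho_n$, the right side is at least $1$. Otherwise $s<s_{nj}\le\beta_n$, and

$$w=2^{-n}\Lambda(s_{nj}-s)\ge2^{-n}\Lambda(\beta_n-\sigma),\qquad\Gamma(s-\sigma)\ge\Gamma(\beta_n-\sigma),\qquad w\rho_n\ge\theta_n.$$

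In this case (14) follows from (10).

Put $a=|y_{nj}-z_{nj}|$. Then $|\partial_{nj}G_i(y)-\partial_{nj}G_i(z)|\le\min\{1,a/\rho_n\}$. Since $\omega$ is concave and nondecreasing, $\omega(w\rho_n)\min\{1,a/\rho_n\}\le\omega(wa)$. Thus (14) gives

$$\nu(\sigma)\,|\partial_{nj}G_i(y)-\partial_{nj}G_i(z)|\le4\Gamma(s-\sigma)\,w_{nj}(s)\,\omega(\|y-z\|_s). \tag{15}$$

*Step 5: the direct sum.* Write $\nu_i$ for the function $\nu$ belonging to $i$. Let $H_s$ be the $\ell^1$ sum over $i$ of the spaces of Step 2. Let $K_s$ be the space of real sequences with finite norm $\sum_i\nu_i(s)|v_i|$. For $y=(y^i)_i$ put $G(y)=(G_i(y^i))_i$.

By (13), $G:H_s\to K_s$ is $1$-Lipschitz, and the operator $h\mapsto(G_i'(y^i)h^i)_i$ has norm at most $1$ between these spaces. By (15), this operator satisfies (9). Integration along segments, in each coordinate, shows that it is the Fréchet derivative of $G:H_s\to K_\sigma$ for $\sigma<s$, and that (B) holds with $4\omega$. Given $y\in b_1^s$ and $v\in K_s$, choose $e^i$ as in (12) for each $i$. Then $h=(v_ie^i)_i$ satisfies (A) with right-hand side $v$.

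The sequence $g=(1,1,\dots)$ has $\|g\|_1=\sum2^{-i}=1$. By (11), no nonzero multiple of $g$ is in the range of $G$.

Finally, number all the coordinates of $H_0$ by $l=1,2,\dots$, and let $J$ be the $\ell^1$ space with weights $w_l(0)/l$. Each closed ball of $H_s$ is closed and bounded in $J$ and has uniformly small tails there, so it is compact. Each $G_i$ depends continuously on finitely many coordinates. Together with (11), this makes $G$ continuous from the topology of $J$ to $K_0$. $\square$

## 6. SOME EXPLICIT CRITERIA.

**Theorem 5.** *Let $\Lambda,\Gamma\ge1$ be losses and let $\omega$ be a modulus.*

*(a) If $\Lambda$ is integrable, then (C) holds. For each nonintegrable $\Lambda$ there is a modulus for which (C) fails, even with $\Gamma=1$.*

*(b) Suppose that $\Lambda(\delta)=A\delta^{-\tau}$ and $\Gamma(\delta)=B\delta^{-\gamma}$, where $A,B,\tau\ge1$ and $\gamma\ge0$. Then (C) is equivalent to*

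$$\int_0^{1/2}\frac{\omega(t)^{1/(1+\gamma)}}{t\log(1/t)}\,dt<\infty\quad\text{if }\tau=1,\qquad\int_0^1\frac{\omega(t)^{1/(\tau+\gamma)}}t\,dt<\infty\quad\text{if }\tau>1.$$

*(c) Suppose that $\omega(t)=Ct^\alpha$, where $C\ge1$ and $0<\alpha\le1$. Then (C) holds if*

$$\int_0^1\log\log\bigl(3P(\delta)\bigr)\,d\delta<\infty. \tag{16}$$

*If $\Lambda(\delta)\ge\delta^{-\tau}$ for some $\tau>1$, then (C) is equivalent to (16).*

*Proof.* (a) The first assertion was noted after (8). Let $I=\infty$. For $j\ge1$ choose a positive integer $m_j$ with $\Lambda(1/m_j)>j$. Put $T_1=1$, and choose $T_{j+1}\in(0,T_j/2)$ with $L(T_{j+1})\ge j^{m_j+1}L(T_j)$. The function

$$\omega(t)=\sum_{j\ge1}\frac{\min\{1,t/T_{j+1}\}}{j(j+1)}$$

is a modulus, and $\omega(t)\ge1/j$ for $t\ge T_{j+1}$.

Suppose that (C) holds. Whenever $t_k\ge T_{j+1}$, inequality (8) gives $\delta_k>1/m_j$ and $L_{k+1}<jL_k$. Take $j$ with $T_j\le t_0$, and let $k$ be the first index with $t_k<T_j$. By induction,

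$$L_{k+l}<j^{l+1}L(T_j)\le L(T_{j+1})\qquad(0\le l\le m_j).$$

So at least $m_j$ terms of the sequence lie in $(T_{j+1},T_j)$, and they contribute at least $1$ to $\sum\delta_k$. This happens for every large $j$, a contradiction.

(b) Put $p=\tau+\gamma$, and again let $L(\theta_n)=4^n$. We show that (C) is equivalent to

$$\sum_n\omega(\theta_n)^{1/p}<\infty. \tag{17}$$

If (17) holds, take $t_k=\theta_k$ and $\delta_k=(8AB\,\omega(\theta_k))^{1/p}$ for large $k$.

Conversely, assume (C) and put $R_k=L_{k+1}/L_k\ge1$. By (8), $\delta_k\ge(R_k\,\omega(t_k))^{1/p}$. The number of $n$ with $L_k<4^n\le L_{k+1}$ is at most $1+\log_4R_k\le C_pR_k^{1/p}$, and each such $n$ has $\theta_n<t_k$. These terms therefore contribute at most $C_p\delta_k$ to (17). Every large $n$ occurs for some $k$, so (17) holds.

If $\tau=1$, then $L(t)=A(1+\log(1/(At)))$ for small $t$, so $\log\log(1/\theta_n)=n\log4+O(1)$. If $\tau>1$, then $L(t)$ is comparable to $t^{-(\tau-1)/\tau}$, so $\log(1/\theta_n)=cn+O(1)$ with $c>0$. In each case the integral test turns (17) into the stated condition.

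(c) Let $m(x)$ be the length of the initial interval $\{\delta:P(\delta)>x\}$. For any $a>0$ and $b>1$, the distribution function formula shows that (16) is equivalent to

$$\sum_km\bigl(\exp(ab^k)\bigr)<\infty.$$

Assume (16). Put $b=1+\alpha/2$ and $t_k=\exp(-b^k)$. Since $tL(t)$ is nondecreasing, for large $k$ we have

$$2\omega(t_k)L_{k+1}/L_k\le2Ct_k^{\alpha}\,t_k/t_{k+1}\le\exp(-\alpha b^k/4).$$

Thus (C) holds with $\delta_k=2^{-k}+m(\exp(\alpha b^k/4))$.

Now assume (C) and $\Lambda(\delta)\ge\delta^{-\tau}$ with $\tau>1$. Put $\kappa=1-1/\tau$. Taking $\delta=t^{1/\tau}$ in (6) gives $L(t)\ge t^{-\kappa}$. By (8),

$$P(\delta_k)\le1/t_k,\qquad t_{k+1}^{-\kappa}\le L_{k+1}\le L_k/t_k\le t_k^{-2}.$$

Hence $P(\delta_k)\le\exp(ab^k)$ with $b=2/\kappa$ and some $a>0$. So $m(\exp(ab^k))\le\delta_k$, and (16) follows. $\square$

The criteria in (b) and (c) do not change when $\omega$ is multiplied by a constant. By Theorems 3 and 4, in each case of equivalence the stated integral is finite if and only if, for every $C\ge1$, the range of every map of type $(\Lambda,\Gamma,C\omega)$ contains a neighborhood of $0$ in $K_1$.

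Part (a) and Theorem 4 also show that integrability remains the threshold in Theorem 1 when the linearized equation is solvable for every right-hand side and the derivative is uniformly continuous in the sense of (9). At the other extreme, (16) is a condition of Bruno type. Its sufficiency belongs to the classical theory of rapidly convergent iteration (compare [5], [11]), and is included to locate that theory within (C).

## 7. TWO OPEN PROBLEMS.

The constructions above leave the following questions unanswered.

**Problem 1.** *The derivative in Theorem 4 is not one-to-one. Does (C) remain necessary, up to constants, if the solution $h$ in (A) is required to be unique?*

Example 2 uses the $\ell^1$ structure of $W_s$, and orthogonality might permit somewhat larger losses.

**Problem 2.** *In the Hilbert scale with $\|y\|_s^2=\sum y_n^2e^{2ns}$, for which losses $\Lambda$ does the conclusion of Theorem 1 follow from its continuity hypothesis and (2), once $r$ is sufficiently large?*

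## REFERENCES

[1] P. Baldi and E. Haus, A Nash-Moser-Hörmander implicit function theorem with applications to control and Cauchy problems for PDEs, *J. Funct. Anal.* **273** (2017) 3875-3900.

[2] I. Ekeland, An inverse function theorem in Fréchet spaces, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **28** (2011) 91-105.

[3] I. Ekeland and É. Séré, A surjection theorem for maps with singular perturbation and loss of derivatives, *J. Eur. Math. Soc.* **23** (2021) 3323-3349.

[4] K. B. Erickson, The strong law of large numbers when the mean is undefined, *Trans. Amer. Math. Soc.* **185** (1973) 371-381.

[5] M. Garay and D. van Straten, A category of Banach space valued functors, arXiv:2010.02320.

[6] M. Garay and D. van Straten, Fixed point theorems for small denominators problems, arXiv:2504.19808.

[7] M. Ivanov and N. Zlateva, Surjectivity in Fréchet spaces, arXiv:1805.07055.

[8] J. W. Neuberger, A near minimal hypothesis Nash-Moser theorem, *Int. J. Pure Appl. Math.* **4** (2003) 269-280.

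[9] J. W. Neuberger, The continuous Newton's method, inverse functions, and Nash-Moser, *Amer. Math. Monthly* **114** (2007) 432-437.

[10] T. Nishida, A note on a theorem of Nirenberg, *J. Differential Geom.* **12** (1977) 629-633.

[11] E. Zehnder, Generalized implicit function theorems with applications to some small divisor problems, I, *Comm. Pure Appl. Math.* **28** (1975) 91-140.

[12] O. Zubelevich, On some abstract version of the Cauchy-Kowalewski problem, arXiv:math/0403293.
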